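\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\snr}{\mathrm{SNR}}

\begin{document}
\title{Scanning and Filtering of Noisy Data Arrays:\\ the Optimal Loss at High Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a filter that chooses the order in which it visits the sites of a noisy data array. Cohen, Weissman and Merhav bounded its loss from below. They left open when the bound is tight and what an optimal scanner is, even for a binary Markov source observed through a binary symmetric channel (BSC). We answer both questions, to first order, when the edges in the data are far apart. For any memoryless channel, the optimal loss equals the entropy of the clean data times a single-letter constant, the least loss per nat. This holds for binary images with smooth parametric edges, sampled on a generic grid in any dimension. With one constant for each pair of states, it holds for all finite Markov chains with rare transitions.

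We then show that optimality may require a data-dependent scan. For the binary Markov source and the BSC, the trivial scan is asymptotically optimal if and only if the crossover probability is at least $0.2366\ldots$. Below this threshold every data-independent scan is suboptimal. As the noise vanishes, a golden-section order is asymptotically the best of these scans, and it loses the factor $\ln 2/\ln\frac{1+\sqrt5}{2}=1.44\ldots$.
\end{abstract}

\section{Introduction}
Consider an observer who visits the sites of a noisy image in an order of its own choosing, and who must commit to an estimate of each clean pixel upon seeing the noisy one. Every visit incurs a loss, but also yields information that lowers the loss at later sites. The scanning problem is to find the order, possibly depending on the observations, that minimizes the total loss. It arises whenever a sequential filter or predictor is applied to data that have no natural time axis.

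For noiseless data, Merhav and Weissman \cite{MW} found optimal scans for predicting fields that are autoregressive with maximum-entropy innovations. Universal schemes were given in \cite{CMW}. The noisy problem was posed by Cohen, Weissman and Merhav \cite{CWM}, who proved an entropy lower bound on the filtering loss and upper bounds on the difference between two scans. They noted that they had no case in which their lower bound is tight, and no example of an optimal scanner-filter pair. For a binary Markov source and a BSC they showed, using \cite{OW}, that visiting the odd sites first can improve on the trivial left-to-right scan. They left open the optimal scan for this model, and for the other standard models.

The trivial scan itself is understood mainly through asymptotics, since its loss has no known closed form. Khasminskii and Zeitouni \cite{KZ} and Golubev \cite{Gol} found this loss to first order as the transition probability $\pi$ tends to zero. For the BSC with crossover probability $\delta$, the error rate is asymptotic to $\pi\ln(1/\pi)/D_\delta$, where $D_\delta=(1-2\delta)\ln\frac{1-\delta}{\delta}$.

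We solve the scanning problem in the same regime and in its multidimensional counterpart. In the example above, the least error rate over all scans is
\begin{equation}\label{eq:intro}
(1+o(1))\,\min\left\{\frac1{D_\delta},\frac{\delta}{C_\delta}\right\}\pi\ln\frac1\pi ,
\end{equation}
where $C_\delta$ is the capacity of the channel. In general, the optimal scanner searches for the edges in the data, and places each visit where information is cheapest in terms of loss. For the BSC and binary-input Gaussian channel, this shows that the lower bound of \cite{CWM} is asymptotically tight on a wide class of sources and images. We also prove that whenever the trivial scan fails to attain \eqref{eq:intro}, so does every data-independent scan, and we find the exact gap at low noise.

Our search routine is Horstein's scheme \cite{Hor}, in the posterior matching form of Shayevitz and Feder \cite{SF}. Noisy binary search has been studied from \cite{BZ} to \cite{GP}, and one-dimensional searches were used to locate boundaries in \cite{CN}. Those works count the queries needed to reach a given accuracy. Here every site must be visited exactly once, and the cost of a visit depends on the current posterior. The resulting constant is an analogue of the reciprocal of Verd\'u's capacity per unit cost \cite{Ver}. A worst-case counterpart of scanning is self-directed learning \cite{GS}, where gaps between adaptive and fixed orders are known for specially constructed classes \cite{DH}.

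Section \ref{sec:form} sets up the problem. Section \ref{sec:best} determines the best achievable performance: Section \ref{sec:tools} provides two tools, Section \ref{sec:markov} treats Markov sources, and Section \ref{sec:images} treats images. Section \ref{sec:excess}, which can be read without Section \ref{sec:images}, deals with data-independent scans. Section \ref{sec:conc} lists what remains open.

\section{Problem Formulation}\label{sec:form}
Let $X_B$ be a random array over a finite alphabet $A$, indexed by a finite set $B$. It is observed through a memoryless channel with output $Y_B$. The output laws $W_a$, $a\in A$, are distinct probability measures on an arbitrary space. The loss is a continuous function $l:A\times\hat A\to[0,l_{max}]$, where $\hat A$ is finite or compact metric, and $\min_{\hat a}l(a,\hat a)=0$ for every $a$. Information is measured in nats.

\begin{definition}[\cite{CWM}]
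A \emph{scanner-filter pair} visits each site of $B$ once. The site $\Psi_t$ visited at time $t$ is a function of the first $t-1$ observations. The reconstruction of $X_{\Psi_t}$ is a function of the first $t$ observations. Both may use independent randomization. The scan is \emph{data-independent} if the sites $\Psi_t$ do not depend on the observations.
\end{definition}

Let $L_\Psi(X_B)$ be the expected cumulative loss of $\Psi$ with its optimal filter, and let $L^*(X_B)=\inf_\Psi L_\Psi(X_B)$. For a stationary field with law $Q$, sub-additivity gives \cite[Proposition 1]{CWM}
\begin{equation}\label{eq:sub}
\tilde U(l,Q)=\lim_{B}\frac{L^*(X_B)}{|B|}=\inf_B\frac{L^*(X_B)}{|B|},
\end{equation}
where $B$ ranges over boxes and the limit is taken as all sides grow. The same holds if only data-independent scans are allowed, and we denote that limit by $\tilde U_0(l,Q)$.

For a single input $X\sim P$ with output $Y$, put
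\[
f(P)=\min_g E\,l(X,g(Y)),\qquad I(P)=I(X;Y).
\]
Let $P_t$ be the conditional law of $X_{\Psi_t}$ given the randomization and the first $t-1$ observations. The observations, listed in scanning order, determine $Y_B$. Hence, by the chain rule, every scan satisfies
\begin{equation}\label{eq:chain}
L_\Psi(X_B)=\sum_t Ef(P_t),\qquad I(X_B;Y_B)=\sum_t EI(P_t).
\end{equation}

\begin{definition}
For distinct $a,b\in A$, the \emph{least loss per nat} is
\[
c_{ab}=\inf\left\{\frac{f(P)}{I(P)}:\ P(a)=1-p,\ P(b)=p,\ 0<p<1\right\}.
\]
When $A$ is binary we write $c$ for this number.
\end{definition}

For a binary array, \eqref{eq:chain} gives
\begin{equation}\label{eq:lower}
L^*(X_B)\ge c\,I(X_B;Y_B).
\end{equation}
For additive noise, this is a linearization of the bound in \cite[Theorem 2]{CWM}, applied to binary inputs. That bound lies between the two sides of \eqref{eq:lower}, so it is asymptotically tight whenever \eqref{eq:lower} is.

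\section{The Best Achievable Performance}\label{sec:best}
\subsection{Searching for an Edge and Completing the Scan}\label{sec:tools}
Our scanners work in two phases. The first visits few sites and acquires almost all the information. The next lemma shows that the second phase is then almost free.

\begin{lemma}\label{lem:finish}
There is a constant $K$, depending only on the channel and the loss, with the following property. If a scan is interrupted at a stopping time, and $Z$ is its record so far, then the remaining sites can be filtered in any order with expected loss at most $KH(X_B|Z)$.
\end{lemma}
\begin{proof}
Let $a$ and $b$ be the most likely and the second most likely letters under $P$. Then $f(P)\le l_{max}|A|P(b)$. Let $\bar W$ be the output law and let $\|\cdot\|$ denote total variation distance. By Pinsker's inequality,
\[
I(P)\ge 2P(b)\left(\|W_a-\bar W\|^2+\|W_b-\bar W\|^2\right)\ge P(b)\|W_a-W_b\|^2 .
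\]
Thus $f\le KI$. Now apply \eqref{eq:chain} to the unvisited sites, conditionally on $Z$.
\end{proof}

The first phase imitates a search on the real line. Fix $a\ne b$ and an unknown point $s$. A \emph{query} $z\in\R$ has clean value $b$ if $z>s$, and $a$ otherwise. It is observed through the channel and reconstructed just as a site is. Queries may be repeated, with fresh noise.

\begin{lemma}\label{lem:search}
Let $0<\eps<1$. There is a constant $K_\eps$ and, for each large $m$, a randomized procedure that makes at most $K_\eps\ln m$ queries in $[-3,3]$ and returns an estimate $\hat s$. With probability tending to one as $m\to\infty$, uniformly in $s\in[-1,1]$:
\begin{enumerate}
\item[(i)] its cumulative loss is at most $(c_{ab}+\eps)\ln m$;
\item[(ii)] $|\hat s-s|\le 1/(2m)$;
\item[(iii)] every query $z$ satisfies $|z-s|\ge m^{-1-\eps}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $P=(1-p,p)$ with $f(P)/I(P)<c_{ab}+\eps/2$. Choose $0<\gamma<\eps/3$ with $(1+2\gamma)(c_{ab}+\eps/2)<c_{ab}+\eps$, and put $T=\lceil(1+2\gamma)\ln m/I(P)\rceil$.

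Suppose first that $s$ is uniform on a known interval of length $4$. Let $M_t(x)=\Pr(s\le x|Y^t)$, and choose the query $z_t$ so that $M_{t-1}(z_t)=p$. Its clean value $X_t$ then has law $P$ given $Y^{t-1}$, so the $Y_t$ are i.i.d. Reconstruct $X_t$ by the rule that attains $f(P)$. Let $P(x|y)$ be the single-letter posterior. Bayes' rule gives $M_t=\Upsilon_{Y_t}\circ M_{t-1}$, where $\Upsilon_y$ fixes $0$ and $1$, maps $p$ to $P(b|y)$, and is linear on $[0,p]$ and on $[p,1]$.

The variable $\Theta_t=M_{t-1}(s)$ is uniform on $[0,1]$ and independent of $Y^{t-1}$. Almost surely, $X_t=b$ exactly when $\Theta_t<p$. Hence $(\Theta_t,Y_t)$ is a stationary Markov chain. We check that it is ergodic; compare \cite{SF,MMGC}. For each $x$, the bounded martingale $M_t(x)$ converges, and
\[
|M_t(x)-M_{t-1}(x)|=|P(b|Y_t)-p|\,\min\left\{\frac{M_{t-1}(x)}p,\frac{1-M_{t-1}(x)}{1-p}\right\}.
\]
The first factor exceeds a positive constant infinitely often, so the limit is $0$ or $1$. Thus $s$, and with it the whole chain, is a function of $Y^\infty$. On the other hand, a shift-invariant event is determined by $(\Theta_u,Y_u)_{u>t}$, which is independent of $Y^t$, for every $t$. Such an event is therefore independent of itself, which proves ergodicity.

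By the ergodic theorem, the loss on the first $T$ queries is $Tf(P)+o(T)$ almost surely, and the posterior density at the true point $s$ is
\[
\frac14\prod_{t\le T}\frac{P(X_t|Y_t)}{P(X_t)}=e^{TI(P)+o(T)} .
\]
With probability $1-o(1)$, this density lies between $m^{1+\gamma}$ and $m^{1+3\gamma}$. The density is constant on each of the intervals cut out by $z_1,\dots,z_T$, so the interval containing $s$ then has length at most $m^{-1-\gamma}$. Moreover, the points that are within $m^{-1-\eps}$ of a query and have density at most $m^{1+3\gamma}$ carry posterior probability at most $2Tm^{3\gamma-\eps}=o(1)$. This proves (iii) for these queries.

Now find the interval containing $s$ by binary search among the points $z_t$. Decide each of the $O(\ln T)$ comparisons by repeating that query $\lceil\sqrt T\rceil$ times. The error probability is $o(1)$, the added loss is $o(T)$, and no new point is queried. This proves (i)--(iii) for uniform $s$.

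For a fixed $s\in[-1,1]$, run the procedure on $[V-3,V+1]$, with $V$ uniform on $[0,2]$. The position of $s$ relative to this interval has density at most twice the uniform one, so the failure probability at most doubles.
\end{proof}

Property (iii) lets us replace queries by sites. Suppose that each query is answered by an unvisited site that has the correct clean value whenever $|z-s|\ge m^{-1-\eps}$. Driving both runs by the same noise sequence, we see that the actual run coincides with the ideal one on the event (iii).

\subsection{Markov Sources}\label{sec:markov}
Let $Q_\pi$ be the stationary Markov chain on $A$ with transition probabilities $\pi\lambda_{ab}$ for $a\neq b$. The rates $\lambda_{ab}\ge0$ are fixed and irreducible, so the stationary law $\mu$ does not depend on $\pi$.

\begin{theorem}\label{thm:markov}
For every channel and loss as in Section \ref{sec:form}, as $\pi\to0$,
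\begin{equation}\label{eq:markov}
\tilde U(l,Q_\pi)=\Big(\sum_{a\ne b}\mu_a\lambda_{ab}\,c_{ab}+o(1)\Big)\,\pi\ln\frac1\pi .
\end{equation}
\end{theorem}
\begin{proof}
\emph{A single edge.} Let $\theta\in\{1,\dots,n\}$ take each value with probability $O(1/n)$. For $1\le u<n$, let $X_u=b$ if $u\ge\theta$, and $X_u=a$ otherwise. Apply Lemma \ref{lem:search} with $s=(\theta-\frac12)/n$ and $m=n^{1-\eps}$. Answer a query $z$ by clipping it to $[0,1]$ and visiting the unvisited site $u$ for which $u/n$ is nearest.

Only $O_\eps(\ln n)$ sites are used, so $u/n$ is within $O_\eps(\ln n)/n=o(m^{-1-\eps})$ of the clipped query. This remains true if $O(\ln n)$ sites were used beforehand. With probability $1-o(1)$, $s$ is at least $m^{-1-\eps}$ away from $0$ and $1$, so clipping is harmless. Hence, with probability $1-o(1)$, the search costs at most $(c_{ab}+\eps)\ln n$ and confines $\theta$ to at most $2n^\eps$ values. Since $\eps$ is arbitrary, Fano's inequality also gives
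\begin{equation}\label{eq:edgeinfo}
I(\theta;Y_1,\dots,Y_{n-1})=(1+o(1))\ln n .
\end{equation}

\emph{Upper bound.} Fix a small $\eta>0$, and let $n=\lfloor\eta/\pi\rfloor$ and $B=\{0,\dots,n\}$. The number $J$ of transitions in $B$ satisfies
\begin{equation}\label{eq:jumps}
\begin{split}
\Pr(J=1,X_0=a,X_n=b)&=n\pi\mu_a\lambda_{ab}(1+O(\eta)),\\
E[J;J\ge2]&=O(\eta^2).
\end{split}
\end{equation}
Given $J=1$ and the endpoints, each position of the transition has probability $O(1/n)$.

Visit the first and the last $\lceil\sqrt{\ln n}\rceil$ sites, and estimate $X_0$ and $X_n$. Both estimates are right with probability $1-o(1)$. If they differ, run the single-edge search for the estimated pair. The search never costs more than $l_{max}K_\eps\ln n$. By \eqref{eq:jumps}, the expected loss so far is at most
\[
\eta\Big(\sum_{a\ne b}\mu_a\lambda_{ab}(c_{ab}+\eps)+O_\eps(\eta)+o(1)\Big)\ln n .
\]
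At most $|A|(n|A|)^J$ sequences have $J$ transitions, and $H(J)=O(1)$. Conditioning on $J$ and on whether the search succeeded, we find that the record $Z$ satisfies
\[
H(X_B|Z)\le O(1)+\big(\eps\Pr(J=1)+E[J;J\ge2]+o(1)\big)\ln n .
\]
Complete the scan by Lemma \ref{lem:finish} and use \eqref{eq:sub}. Then let $\pi\to0$, $\eta\to0$ and $\eps\to0$, in this order.

\emph{Lower bound.} Cut the line into blocks at the multiples of $n$. Reveal the clean values at these multiples, which blocks contain exactly one transition, and the contents of all other blocks. This cannot increase the optimal loss. By the Markov property, the remaining blocks are now independent single-edge problems. Any scanner-filter pair acts on each of them as a randomized pair, with the other blocks serving as randomization. By \eqref{eq:lower} and \eqref{eq:edgeinfo}, a block with endpoints $a,b$ costs at least $(c_{ab}-o(1))\ln n$. Sum over the blocks using \eqref{eq:jumps}, and let $\eta\to0$.
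\end{proof}

The entropy rate of $Q_\pi$ is asymptotic to $\sum\mu_a\lambda_{ab}\,\pi\ln(1/\pi)$. The last paragraph of the proof shows that the information rate is too. Thus \eqref{eq:lower} is asymptotically tight for binary chains.

For comparison, suppose that all divergences $D(W_b\|W_a)$ are finite. The loss of the trivial scan is then given by \eqref{eq:markov} with $c_{ab}$ replaced by $1/D(W_b\|W_a)$ under Hamming loss \cite{KZ}, and by $(a-b)^2/D(W_b\|W_a)$ under squared error \cite{Gol}. We use these results only for the two channels below.

\subsubsection{Binary Input and BSC}
Take Hamming loss and $0<\delta<1/2$, and identify $P$ with $p=P(1)$. With $h_b$ the binary entropy function,
\[
f(p)=\min\{p,1-p,\delta\},\qquad I(p)=h_b\big(\delta+(1-2\delta)p\big)-h_b(\delta).
\]
Here $I'(0)=D_\delta$ and $I(1/2)=C_\delta$.

\begin{corollary}\label{cor:bsc}
There is a threshold $\delta^*=0.2366\ldots$ such that
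\[
c=\min\left\{\frac1{D_\delta},\frac\delta{C_\delta}\right\}=
\begin{cases}\delta/C_\delta,&\delta<\delta^*,\\ 1/D_\delta,&\delta\ge\delta^*.\end{cases}
\]
The trivial scan attains \eqref{eq:markov} if and only if $\delta\ge\delta^*$.
\end{corollary}
\begin{proof}
By concavity of $I$, the ratio $f/I$ increases from $1/D_\delta$ on $(0,\delta]$. It decreases to $\delta/C_\delta$ on $[\delta,1/2]$. With $x=1-2\delta$, we have
\[
C_\delta-\delta D_\delta=x^2\operatorname{artanh}x+\tfrac12\ln(1-x^2).
\]
This function vanishes at $0$ and tends to $\ln2$ at $1$. Its derivative is $x\,(2\operatorname{artanh}x-\frac1{1+x})$, which changes sign once, from negative to positive. So the function has exactly one zero in $(0,1)$, at $x\approx0.527$.
\end{proof}

Optimal scanning thus divides the error rate of the trivial scan by about $2.1$ at $\delta=0.1$, and by about $14$ at $\delta=0.01$. Below the threshold, the scanner gains by seeking out the sites about which it is most uncertain.

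\subsubsection{Gaussian Channel}
Let $A=\{\pm1\}$, let the noise be Gaussian with variance $1/\snr$, and take squared error. The trivial scan pays $2/\snr$ per nat. Let $\mathrm{mmse}(\snr)$ be the scalar estimation error for an equiprobable input. Taking $p=1/2$ and using the I-MMSE identity \cite{GSV},
\[
c\le\frac{\mathrm{mmse}(\snr)}{\frac12\int_0^{\snr}\mathrm{mmse}(x)\,dx}<\frac2\snr .
\]
The trivial scan is therefore suboptimal at every SNR. The optimal constant decays exponentially in the SNR, while that of the trivial scan decays only as its reciprocal.

\subsection{Images}\label{sec:images}
Let $\Omega\subset\R^d$ be an open cube. An \emph{image} is a function $\xi:\Omega\to\{0,1\}$ that is locally constant outside a null set. We consider images that have finitely many parameters, all of which can be read off smooth edges.

\begin{definition}\label{def:reg}
A \emph{$k$-parameter family} is a jointly measurable family of images $\xi_\theta$, with $\theta$ in an open subset of $\R^k$ (a single point if $k=0$), such that:
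\begin{enumerate}
\item[(R1)] The map $\theta\mapsto\xi_\theta\in L^1(\Omega)$ is locally Lipschitz.
\item[(R2)] For each $\theta^0$ there are points $u_1,\dots,u_k\in\Omega$ and $C^2$ functions $g_j(\theta,u)$ with the following properties. Near $(\theta^0,u_j)$, the value $\xi_\theta(u)$ is $1$ where $g_j>0$ and $0$ where $g_j<0$. At $(\theta^0,u_j)$, we have $g_j=0$ and $\nabla_ug_j\ne0$. The $k$ vectors $\nabla_\theta g_j(\theta^0,u_j)$ are linearly independent.
\end{enumerate}
A random image $\xi$ is \emph{regular} if it is obtained by drawing one of countably many such families and then drawing $\theta$ from a density, where $Ek<\infty$ and:
\begin{enumerate}
\item[(R3)] There is a random positive integer $V$ with $EV<\infty$ and $\xi\in\mathcal C_V$, where $\mathcal C_v$ is a class of images showing at most $M^v$ patterns on any $M\ge2$ points.
\end{enumerate}
\end{definition}

Random ellipses and polygons inside $\Omega$, with densities on their parameters, are regular. A stationary example is given below.

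The image is sampled on a cubic grid in generic position,
\[
\Lambda=\{\sigma N^{-1/d}R(i+\omega):i\in\Z^d\}.
\]
The zoom $\sigma\in[1,2]$, the orthogonal matrix $R$ and the shift $\omega\in[0,1]^d$ are uniform, independent of each other and of $\xi$, and known to the scanner. Let $X$ be the restriction of $\xi$ to $\Lambda\cap\Omega$, an array of order $N$ pixels. Let $L_N^*$ be $L^*(X)$ averaged over the grid.

\begin{theorem}\label{thm:images}
For every regular random image, and every channel and loss as in Section \ref{sec:form},
\[
\lim_{N\to\infty}\frac{H(X|\Lambda)}{\ln N}=\lim_{N\to\infty}\frac{I(X;Y|\Lambda)}{\ln N}=Ek,
\qquad
\lim_{N\to\infty}\frac{L^*_N}{\ln N}=c\,Ek .
\]
\end{theorem}

The pixels determine each parameter to within about $1/N$, far below the grid spacing $N^{-1/d}$. Locating the edges to the nearest pixel thus collects only a fraction $1/d$ of the information. To collect the rest at the same price, the scanner repeatedly orders the pixels along an edge by their distance from its current estimate of that edge. The following lemma supplies such pixels. It is proved in Appendix \ref{app:grid} by Kendall's Fourier method \cite{Ken}.

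\begin{lemma}\label{lem:grid}
For a bounded Borel set $S\subset\R^d$ of volume $|S|$, we have $E\,\#(\Lambda\cap S)\le N|S|$ and, if $|S|>0$,
\[
\Pr\big(\#(\Lambda\cap S)<2^{-d-1}N|S|\big)=O_d\big(1/(N|S|)\big).
\]
\end{lemma}

\begin{proof}[Proof (Theorem \ref{thm:images})]
\emph{Step 1: local coordinates.} Fix a family and a parameter $\theta^0$. Near each $u_j$, choose orthonormal coordinates $(v,w)\in\R^{d-1}\times\R$ centered at $u_j$, with the $w$-axis along $\nabla_ug_j$. By the implicit function theorem, the image there is $1$ above and $0$ below a $C^2$ graph $w=e_j(\theta,v)$. By (R2), the map $\theta\mapsto(e_j(\theta,0))_{j\le k}$ is a local diffeomorphism. We take it as the new parameter, so that $e_j(\theta,0)=\theta_j$ and $\theta^0=0$. The mixed second derivatives are locally bounded, so for some small $r_0>0$,
\begin{equation}\label{eq:flat}
e_j(\theta,v)-e_j(\theta',v)=\theta_j-\theta_j'+O\big(|v|\,\|\theta-\theta'\|_\infty\big)
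\end{equation}
whenever $\theta,\theta'\in[-3r_0,3r_0]^k$ and $|v|\le r_0$.

Cut each parameter set into countably many Borel parts. This writes $\xi$ as a countable mixture of \emph{pieces}, in each of which these coordinates apply, $\|\theta\|_\infty\le r_0$, and $\theta$ has a bounded density. Constants may depend on the piece.

\emph{Step 2: the search within a known piece.} Fix a small $\eps>0$ and put
\[
m=N^\eps,\qquad \tau=m^{-2},\qquad r_i=r_0m^{-i},\qquad i_*=\lfloor1/\eps\rfloor-2d-2 .
\]
Stage $i$, for $0\le i<i_*$, starts from an estimate $\hat\theta\in r_i\Z^k$ with $\|\hat\theta-\theta\|_\infty\le r_i$. Initially $\hat\theta=0$. For each $j\le k$, apply Lemma \ref{lem:search} to $s=(\theta_j-\hat\theta_j)/r_i$. Answer a query $z$ by any unvisited site in the set
\[
S=\left\{(v,w):\ |v|\le\tau,\ \left\lfloor\frac{w-e_j(\hat\theta,v)}{r_i\tau}\right\rfloor=\left\lfloor\frac z\tau\right\rfloor\right\}.
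\]
By \eqref{eq:flat}, such a site satisfies $(w-e_j(\theta,v))/r_i=z-s+O(\tau)$. Since $\tau=o(m^{-1-\eps})$, its clean value is correct under (iii). At the end of the stage, replace each $\hat\theta_j$ by $\hat\theta_j+r_i\hat s$, rounded to $r_{i+1}\Z$. By (ii), this is a valid start for the next stage. If a site is ever unavailable, or $\hat\theta$ leaves $[-2r_0,2r_0]^k$, stop the search.

We check that the sites are available. Given $\theta$, each stage has at most $3^k$ valid values of $\hat\theta$. So only $O_\eps(m^2)$ sets $S$ can occur in a valid stage, and this collection does not depend on $\Lambda$. Each has volume of order $r_i\tau^d$, and $Nr_i\tau^d\ge r_0m^3$. By Lemma \ref{lem:grid} and the union bound, with probability $1-O_\eps(1/m)$ each contains at least a constant times $m^3$ sites. The whole search uses at most $kK_\eps\ln N$ sites.

Hence, with probability $1-o(1)$, the search costs at most $k(c+\eps)\ln N$ and ends with
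\begin{equation}\label{eq:accuracy}
\|\hat\theta-\theta\|_\infty\le r_0N^{-1+(2d+3)\eps}.
\end{equation}
Let $\tilde\theta$ be the point of $N^{-1-\eps}\Z^k$ nearest to $\theta$. By (R1) and Lemma \ref{lem:grid}, $\xi_{\tilde\theta}$ and $\xi_\theta$ agree at all pixels with probability $1-O(N^{-\eps})$. The scanner can therefore form a list of $O(N^{(2d+4)k\eps})$ arrays that contains $X$ with probability $1-o(1)$. Say that the search \emph{succeeds} if the loss bound holds and $X$ is in the list. The conditional probability of success depends only on $\xi$ as an element of $L^1(\Omega)$.

\emph{Step 3: choosing a piece.} Different pieces may produce the same image, so the true piece need not be identifiable. Write the law of $\xi$ on $L^1(\Omega)$ as $\nu=\sum_{j\ge1}\nu_j$, where piece $j$ contributes $\nu_j$ and has $k_j$ parameters. Let $J=J(\xi)$ minimize $(k_j,j)$ lexicographically among the indices with $\frac{d\nu_j}{d\nu}(\xi)>0$. The true piece is almost surely among these, so $k_J\le k$. On $\{J=j\}$ we have $\nu\ll\nu_j$. Thus, given $J=j$, the search for piece $j$ succeeds with probability $1-o(1)$.

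Fix an integer $q$ and $\gamma>0$. An infinite sequence of independent uniform points, together with the values of $\xi$ there, determines $\xi\in L^1(\Omega)$. By martingale convergence, a fixed finite number of them suffice to guess $\min\{J,q+1\}$ with error probability at most $\gamma$. The image is locally constant at these points, so each value can be read from the $\lceil\sqrt{\ln N}\rceil$ nearest pixels with error probability $o(1)$. Do so, and if the guess is at most $q$, run the corresponding search. The expected loss so far is at most
\[
\big((c+\eps)Ek+O_{q,\eps}(\gamma)+o(1)\big)\ln N .
\]
Let $\mathcal B$ be the event that $J>q$, the guess is wrong, or the search fails. Then $\Pr(\mathcal B)\le\Pr(J>q)+\gamma+o(1)$. Use the list outside $\mathcal B$ and (R3) on $\mathcal B$. Since $H(V)<\infty$, the record $Z$ satisfies
\[
H(X|Z,\Lambda)\le\big((2d+4)\eps\,Ek+E[V;\mathcal B]+o(1)\big)\ln N .
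\]
Complete the scan by Lemma \ref{lem:finish}. Letting $N\to\infty$, $\gamma\to0$, $q\to\infty$ and $\eps\to0$, in this order, gives $\limsup L_N^*/\ln N\le c\,Ek$.

\emph{Step 4: the information.} Within a piece, the event \eqref{eq:accuracy} has probability $1-o(1)$. Under the product of the laws of $\theta$ and $\hat\theta$, it has probability $O(N^{-k+(2d+3)k\eps})$, because the density of $\theta$ is bounded. The data processing inequality gives
\[
I(\theta;Y|\Lambda)\ge I(\theta;\hat\theta)\ge\big(k-(2d+3)k\eps-o(1)\big)\ln N
\]
within that piece. Since $Y$ depends on the piece and on $\theta$ only through $X$, the information $I(X;Y|\Lambda)$ is at least the average of these quantities. Fatou's lemma yields $\liminf I(X;Y|\Lambda)/\ln N\ge Ek$. With \eqref{eq:lower}, this proves the claim about $L_N^*$.

Finally, describe $X$ by the true piece and $\tilde\theta$ when the piece is among the first $q$ and $\xi_{\tilde\theta}$ matches $X$, and by (R3) otherwise. Letting $N\to\infty$, $q\to\infty$ and $\eps\to0$ gives $\limsup H(X|\Lambda)/\ln N\le Ek$.
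\end{proof}

Theorem \ref{thm:images} also determines the quantity \eqref{eq:sub} for stationary fields. If $\xi$ is stationary on $\R^d$, then given $(\sigma,R)$ its samples form a stationary field $Q_{N,\sigma,R}$ on $\Z^d$, with $N\sigma^{-d}$ sites per unit volume.

\begin{corollary}\label{cor:stat}
Let $\xi$ be stationary, with a finite range of dependence. Suppose that its restriction to $(0,M)^d$ is regular for every $M$, with mean number of parameters $k(M)$. Put $\rho=\inf_Mk(M)/M^d$. Then the optimal loss per unit volume satisfies
\[
E\big[N\sigma^{-d}\,\tilde U(l,Q_{N,\sigma,R})\big]=(c\rho+o(1))\ln N .
\]
\end{corollary}
\begin{proof}
Given $(\sigma,R)$, the image and the grid are jointly stationary. Scanning the cubes of a tiling separately therefore costs $(c\,k(M)/M^d+o(1))\ln N$ per unit volume. Conversely, let $\Delta$ exceed the range of dependence. Cubes separated by gaps of width $\Delta$ are independent, so their mutual informations add. By \eqref{eq:lower}, the loss per unit volume is at least $(c\,k(M)/(M+\Delta)^d-o(1))\ln N$. Take the infimum over $M$ in the first bound, and let $M\to\infty$ in the second.
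\end{proof}

\begin{example}[\textit{The Boolean Model}]
Let $d\ge2$, and let $\xi$ be the indicator of a union of balls with stationary Poisson centers and i.i.d.\ bounded radii that have a density. By Sard's theorem, the spheres and the faces of $\Omega$ almost surely meet transversally. Then each sphere either has an exposed patch in $\Omega$, or is covered within $\bar\Omega$ by the interiors of the other balls. Both properties persist under small perturbations, and slightly moving a sphere of the second kind does not change the image.

Locally, the image is thus a function of the centers and radii of the exposed spheres. Condition (R1) is clear, and (R2) holds with $d+1$ affinely independent points on each exposed patch. Condition (R3) follows from Sauer's lemma, with $V$ linear in the number of balls that meet $\Omega$. Corollary \ref{cor:stat} applies, and $\rho$ is $d+1$ times the mean number of exposed spheres per unit volume.
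\end{example}

\begin{remark}
Theorems \ref{thm:markov} and \ref{thm:images} also hold for noisy scanning and \emph{prediction}, where the current observation is withheld. The proofs are unchanged, with $f(P)=\min_{\hat a}El(X,\hat a)$. Under Hamming loss, concavity of $I$ then gives $c_{ab}=1/\max\{D(W_a\|W_b),D(W_b\|W_a)\}$.
\end{remark}

\section{The Excess Loss of Data-Independent Scanners}\label{sec:excess}
The scanners of Section \ref{sec:best} depend on the data. We now show that this is necessary. Throughout, the source is binary symmetric Markov with transition probability $\pi$, the channel is a BSC, and the loss is Hamming. Let $\underline c_0(\delta)$ and $\overline c_0(\delta)$ be the lower and upper limits of $\tilde U_0(l,Q_\pi)/(\pi\ln\frac1\pi)$ as $\pi\to0$. By Corollary \ref{cor:bsc}, both equal $c$ when $\delta\ge\delta^*$. Let $\varphi=(1+\sqrt5)/2$.

\begin{theorem}\label{thm:gap}
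For every $0<\delta<\delta^*$ we have $\underline c_0(\delta)>c$. As $\delta\to0$, both $\underline c_0(\delta)$ and $\overline c_0(\delta)$ equal $(1+O(\sqrt\delta))\,\delta/\ln\varphi$. In particular, their ratios to $c$ tend to $\ln2/\ln\varphi$.
\end{theorem}

We reduce the theorem to a single edge. Let $\theta$ be uniform on $\{1,\dots,n\}$, and let $X_u=1\{\theta\le u\}$ for $1\le u<n$. Let $G(n)$ be the least expected cumulative loss of a data-independent scan of this array. Randomizing the order does not help. Let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers.

\begin{lemma}\label{lem:reduce}
$\displaystyle\liminf_{n\to\infty}\frac{G(n)}{\ln n}\le\underline c_0(\delta)\le\overline c_0(\delta)\le\limsup_{k\to\infty}\frac{G(F_k)}{\ln F_k}$.
\end{lemma}

The proof is in Appendix \ref{app:reduce}. Theorem \ref{thm:gap} follows from this lemma and Propositions \ref{prop:strict}, \ref{prop:lower} and \ref{prop:upper}.

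\subsection{A Strict Gap Below the Threshold}
An optimal scan must make nearly all its informative visits close to the posterior median. Each such visit moves the median in a random direction, which a fixed order cannot follow.

\begin{proposition}\label{prop:strict}
If $0<\delta<\delta^*$, then $\liminf G(n)/\ln n>c$.
\end{proposition}
\begin{proof}
Fix an order $\Psi$. Index the observations by time, and let $p_t=P_t(1)$. Given $Y^{t-1}$, put
\[
q(u)=\Pr(X_u=1|Y^{t-1}),\qquad q_y(u)=\Pr(X_u=1|Y^{t-1},Y_t=y).
\]
The events $\{X_u=1\}$ are nested, so
\[
q_1=\frac{\delta q+(1-2\delta)\min\{p_t,q\}}{\delta+(1-2\delta)p_t},\qquad
q_0=\frac{(1-\delta)q-(1-2\delta)\min\{p_t,q\}}{1-\delta-(1-2\delta)p_t}.
\]
If $p_t=1/2$ and one of $q_0,q_1$ equals $1/2$, then the other is $\frac{\delta}{2(1-\delta)}$ or $1-\frac{\delta}{2(1-\delta)}$. By compactness, there is $\eta=\eta(\delta)>0$ with the following property. If $|p_t-\frac12|<\eta$ and one of $q_0,q_1$ is less than $2\eta$ from $1/2$, then the other is at least $2\eta$ from each of $0$, $1/2$ and $1$.

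Call step $t$ \emph{central} if $|p_t-\frac12|<\eta$. Let $S$ be the sum of $I(p_t)$ over the non-central steps. By the proof of Corollary \ref{cor:bsc}, $f\ge(c+\gamma_1)I$ on such steps, for some $\gamma_1(\delta)>0$. Hence
\begin{equation}\label{eq:waste}
L_\Psi\ge c\,I(\theta;Y)+\gamma_1ES .
\end{equation}
For a central step $t$, let $S_t$ be the sum of $I(p_r)$ over the steps after $t$ and before the next central step, increased by $1$ if there is no later central step. We claim that
\begin{equation}\label{eq:claim}
E[S_t|Y^{t-1}]\ge\gamma_2:=\delta\min\{2\eta^2,I(\eta)\}.
\end{equation}

Condition on $Y^{t-1}$. Let $s>t$ be the first time at which $q_0(\Psi_s)$ or $q_1(\Psi_s)$ is less than $2\eta$ from $1/2$, and let $s=n$ if there is none. Since the order is fixed, $s$ does not depend on $Y_t$. If $s<n$, choose $y$ so that $q_y(\Psi_s)$ is at least $2\eta$ from $0$, $1/2$ and $1$. Otherwise choose $y=0$. The event $Y_t=y$ has probability at least $\delta$, and we condition on it as well.

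Let $\mu_r$ be the posterior of $\theta$ after $r$ observations. Say that an \emph{exit} occurs if $\|\mu_r-\mu_t\|>\eta$ for some $t<r<s$. Let $\tau$ be the first such $r$, or $s-1$ if there is no exit. For $t<r\le\tau$ we have $|p_r-q_y(\Psi_r)|\le\eta$, so step $r$ is not central. Optional stopping and Pinsker's inequality give
\[
E\sum_{r=t+1}^{\tau}I(p_r)=H(\mu_t)-EH(\mu_\tau)=ED(\mu_\tau\|\mu_t)\ge2\eta^2\Pr(\text{exit}).
\]
If there is no exit and $s<n$, then step $s$ is also non-central and $I(p_s)\ge I(\eta)$. If there is no exit and $s=n$, then $t$ is the last central step. This proves \eqref{eq:claim}.

The $S_t$ sum to at most $S+1$, so the expected number of central steps is at most $(ES+1)/\gamma_2$. Each yields less than one nat. Thus $I(\theta;Y)\le(1+1/\gamma_2)(ES+1)$. The proposition follows from \eqref{eq:edgeinfo} and \eqref{eq:waste}.
\end{proof}

\subsection{Low Noise and the Golden-Section Scan}
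Site $u$ separates the positions $u$ and $u+1$ of the edge. The visited sites thus cut $\{1,\dots,n\}$ into intervals, which we call \emph{cells}. After step $t$, let $a_1,a_2,\dots$ be the sizes of the cells to the left of $\Psi_t$, and $b_1,b_2,\dots$ those to its right, counted outward and padded with zeros. Write $a=a_1$ and $b=b_1$.

Let $\mathsf P_i$ and $\mathsf Q_j$ be the laws of $Y^t$ when $\theta$ lies in the $i$th left cell and the $j$th right cell. The corresponding clean sequences differ in $i+j-1$ places. The error probability at step $t$ is $\ell_t/n$, where
\begin{equation}\label{eq:ell}
\ell_t=\sum_{y^t}\min\Big\{\sum_ia_i\mathsf P_i(y^t),\ \sum_jb_j\mathsf Q_j(y^t)\Big\}.
\end{equation}

\begin{proposition}\label{prop:lower}
For all $n$ and $0<\delta<1/2$, with $\kappa=\ln(2/\delta^2)$,
\[
G(n)\ge\left(\frac{\ln\varphi}{\delta(1-\delta)^3}+12\kappa+16\right)^{-1}\ln\frac n4 .
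\]
\end{proposition}
\begin{proof}
Fix an order. We use one potential to account for the loss and another to account for the progress.

\emph{The loss.} In \eqref{eq:ell}, keep only the cells of sizes $a_2,a,b,b_2$. They differ only at $\Psi_t$ and its two nearest visited sites, where their clean patterns are $111$, $011$, $001$ and $000$. (If a neighboring site is missing, add an uninformative one.) The outputs $011$, $001$, $101$ and $010$ give, in this order,
\begin{equation}\label{eq:four}
\frac{\ell_t}{(1-\delta)^3}\ge\min\{a,\delta b\}+\min\{\delta a,b\}+\delta\min\{a_2,b\}+\delta\min\{a,b_2\}.
\end{equation}
Let $\Phi_t$ be the sum, over pairs of adjacent cells after step $t$, of the smaller size. Then $\Phi_0=0$ and $\Phi_{n-1}=n-1$. Since $x\mapsto\min\{z,x\}$ is sub-additive,
\[
\Phi_t-\Phi_{t-1}\ge\min\{a,b\}-\min\{a_2,b\}-\min\{a,b_2\}.
\]
Consequently,
\begin{equation}\label{eq:R}
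R_t:=\frac{\ell_t}{\delta(1-\delta)^3}+\Phi_t-\Phi_{t-1}\ge\min\Big\{\frac a\delta,b\Big\}+\min\Big\{a,\frac b\delta\Big\}+\min\{a,b\}.
\end{equation}

\emph{The progress.} Let $\beta=\delta^2/2=e^{-\kappa}$. Put $Z_t(x)=\sum_{x'}\beta^{d_t(x,x')}$, where $d_t(x,x')$ counts the sites visited by time $t$ that separate the positions $x$ and $x'$. Let
\[
\Gamma_t=\sum_x\ln\frac{Z_{t-1}(x)}{Z_t(x)} .
\]
As $Z_0=n$ and $Z_{n-1}\le2$, we have $\sum_t\Gamma_t\ge n\ln(n/2)$.

Each term of $\Gamma_t$ is at most $\kappa$. If $x$ is in the $i$th left cell, then $Z_t(x)\ge a_i$ and $Z_{t-1}(x)-Z_t(x)\le\sum_j\beta^{i+j-2}b_j$. So the left cells contribute at most
\[
a\min\Big\{\kappa,\ln\frac{a+b}a\Big\}+\sum_i\min\{\kappa a_i,B_i\},\qquad B_i=\sum_{j:\,i+j\ge3}\beta^{i+j-2}b_j .
\]
The cells on which the optimal filter errs at step $t$ with probability at least $1/2$ have total size at most $2\ell_t$. If the $i$th left cell is not one of them, the filter outputs $1$ with $\mathsf P_i$-probability at least $1/2$. It then outputs $1$ with $\mathsf Q_j$-probability at least $\delta^{i+j-1}/2$, and therefore $\sum_j\delta^{i+j-1}b_j\le2\ell_t$. For $i+j\ge3$ we have $\beta^{i+j-2}\le2^{1-i}\delta^{i+j-1}$, so $B_i\le2^{2-i}\ell_t$. Altogether,
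\[
\sum_i\min\{\kappa a_i,B_i\}\le(2\kappa+4)\ell_t .
\]
The right cells are treated in the same way. Hence $\Gamma_t\le g_t+(4\kappa+8)\ell_t$, where
\[
g_t=a\min\Big\{\kappa,\ln\frac{a+b}a\Big\}+b\min\Big\{\kappa,\ln\frac{a+b}b\Big\}.
\]

\emph{Comparison.} By symmetry, assume $a\le b$. If $a\ge\delta b$, then \eqref{eq:R} reads $R_t\ge2a+b$. Gibbs' inequality for the probability vector $(\varphi^{-2},\varphi^{-1})$ gives $g_t\le(2a+b)\ln\varphi\le R_t\ln\varphi$. If $a<\delta b$, then $g_t\le(\kappa+1)a\le8(\kappa+1)\ell_t$ by \eqref{eq:four}, while $R_t\ge0$. In both cases,
\[
\Gamma_t\le R_t\ln\varphi+(12\kappa+16)\ell_t .
\]
Sum over $t$, divide by $n$, and use $\Phi_{n-1}\le n$ and $2\varphi<4$.
\end{proof}

The bound is matched by the following \emph{golden-section scan} for $n=F_k$. A cell of order $h\ge3$ has size $F_h$. Split it into a left cell of order $h-2$ and a right cell of order $h-1$. Scan the left cell completely, by the same rule, and then the right cell. The underlying tree is that of Fibonacci search \cite{Knu}, which is known to be optimal when the two branches cost $2$ and $1$ \cite{Hori}. Here these costs are created by the noise.

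\begin{proposition}\label{prop:upper}
For small $\delta$, uniformly in $k$, we have $G(F_k)\le(\delta+O(\delta^{3/2}))k+1$.
\end{proposition}
\begin{proof}
In the golden-section scan, $a_i\le1\le a$ for $i\ge2$. The numbers $b_2,b_3,\dots$ are the sizes of the right siblings at the earlier left turns on the path to the current cell, the most recent first. In particular, $b_j\ge a$ whenever $b_j>0$.

By sub-additivity of the minimum, \eqref{eq:ell} is at most the error in testing the first left cell against the first two right cells, plus the errors in all other pairwise tests. In the first test, the clean patterns at $\Psi_t$ and its right neighbor are $11$, $01$ and $00$. Outputs other than $11$ contribute at most $2\delta a$. The output $11$ contributes at most $\delta b+\min\{a,\delta^2b_2\}$. The pair $(i,j)=(2,1)$ contributes at most $1$. Every remaining pair has $i+j\ge4$, and contributes at most $\sqrt{ab_j}\,(2\sqrt\delta)^{i+j-1}$ by the Bhattacharyya bound. With $w_j=a^{1/4}b_j^{3/4}$, we get
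\begin{equation}\label{eq:fib}
\ell_t\le\delta(2a+b)+1+\delta^{3/2}w_2+\sum_{i+j\ge4}(2\sqrt\delta)^{i+j-1}w_j .
\end{equation}

The order of the cell containing a given position drops by $2$ at a left turn and by $1$ at a right turn. Hence $\sum_t(2a+b)\le kn$.

It remains to show that $\sum_tw_j\le K_0^{\,j}kn$ for an absolute constant $K_0$. For $j=1$ this follows from $w_1\le b$. For $j\ge2$, fix the ancestor cell whose right child has the size $b_j$, and let $h$ be its order. The current cell is determined by the lengths $r_1,\dots,r_{j-1}\ge0$ of the runs of right turns that follow the $j-1$ left turns. Its size is $O(\varphi^{-\sum r_i}F_h)$. The steps with this ancestor therefore contribute
\[
O(F_h)\sum_{r_1,\dots,r_{j-1}\ge0}\varphi^{-\frac14\sum r_i}=O(F_h)\,(1-\varphi^{-1/4})^{1-j}.
\]
The sizes of all split cells sum to at most $kn$, which proves the bound on $\sum_tw_j$. Now sum \eqref{eq:fib} over $t$ and divide by $n$. For small $\delta$, the double series converges and is $O(\delta^{3/2})k$.
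\end{proof}

\section{Conclusion}\label{sec:conc}
For Markov sources with rare transitions, and for regular binary images at high resolution, optimal scanning acquires almost every nat of the clean data at the least loss that the channel allows. For the binary Markov source and the BSC, either the trivial scan achieves this or no data-independent scan does, and the two cases are separated by a sharp threshold.

Our results are first-order asymptotics. They do not give the exact optimum at a fixed transition probability, which remains open. Also open is the exact constant for data-independent scans at a fixed $\delta<\delta^*$. Finally, Theorem \ref{thm:images} covers binary images only. With more letters, a scanner can search for the points where three regions meet, and the constants $c_{ab}$ may no longer suffice.

\appendix
\section{Appendixes}
\subsection{Proof of Lemma \ref{lem:grid}}\label{app:grid}
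Given $(\sigma,R)$, the count $\#(\Lambda\cap S)$ is a $\Z^d$-periodic function of $\omega$. Its Fourier coefficients are $N\sigma^{-d}\,\hat1_S(N^{1/d}Ri/\sigma)$, $i\in\Z^d$. Its conditional mean is thus $N\sigma^{-d}|S|$, which lies between $2^{-d}N|S|$ and $N|S|$. By Parseval's identity, its conditional variance is at most
\[
N^2\sum_{i\ne0}\big|\hat1_S(N^{1/d}Ri/\sigma)\big|^2 .
\]
The random vector $Ri/\sigma$ has a density that is $O_d(|i|^{-d})$ and is supported on $|i|/2\le|x|\le|i|$. A point $x$ lies in $O_d(|x|^d)$ of these shells, so the sum of the densities over $i\ne0$ is bounded. By Plancherel's theorem, the mean conditional variance is
\[
O_d(N^2)\int\big|\hat1_S(N^{1/d}x)\big|^2dx=O_d(N|S|).
\]
Apply Chebyshev's inequality conditionally on $(\sigma,R)$ and average. \qed

\subsection{Proof of Lemma \ref{lem:reduce}}\label{app:reduce}
The first inequality follows from the lower bound argument of Theorem \ref{thm:markov}. For the symmetric source, the edge in each remaining block is exactly uniform, and a fixed order restricts to a fixed order on the block. The block therefore costs at least $G(n)$.

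For the last inequality, choose a Fibonacci number $n$ with $\eta/2\le n\pi\le\eta$. Scan $B=\{0,\dots,n\}$ by visiting $0$ and $n$, and then following an order that attains $G(n)$. Suppose first that the filter is given $\Sigma=(X_0,\min\{J,2\})$, where $J$ counts the transitions. Its expected loss is $0$ when $J=0$ and $G(n)$ when $J=1$. Applying Lemma \ref{lem:finish} and \eqref{eq:jumps} when $J\ge2$, its expected loss is
\[
L'\le n\pi\,G(n)+O(\eta^2)\ln n+O(1).
\]

We now remove the side information. Given $\eps>0$, round the two corners of $(1+\eps)f$ to obtain $f_\eps\in C^2[0,1]$ with $f\le f_\eps\le(1+\eps)f$. Since $I''\le-4(1-2\delta)^2$, the function $MI-f_\eps$ is concave for some $M=M(\eps,\delta)$. Let $p_t$ and $p_t'$ be the predictive probabilities without and with $\Sigma$. Then $p_t=E[p_t'|Y^{t-1}]$, so Jensen's inequality gives
\[
Ef_\eps(p_t)\le Ef_\eps(p_t')+M\big(EI(p_t)-EI(p_t')\big).
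\]
By \eqref{eq:chain}, the differences on the right sum to $I(\Sigma;Y_B)\le\ln6$. The loss without side information is therefore at most $(1+\eps)L'+M\ln6$. Divide by $n+1$, and let $\pi\to0$, $\eta\to0$ and $\eps\to0$. \qed

\end{document}
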